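# The Exact Query Threshold for Online Learning of Noisy Data with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Shalev-Shwartz and Shamir showed that kernel predictors can be learned with $O(\sqrt T)$ regret from noisy copies of each instance, where the number of copies has an exponential tail. Their theorem needs the Taylor series of the loss to converge on a large disc, and for Gaussian kernels its constant is exponential in the scale of the data. We remove both restrictions. For dot-product and Gaussian kernels we identify a compact planar set $D_p$ such that a query tail $p^{-n}$ allows dimension-free $O(\sqrt T)$ regret whenever the loss is analytic near $D_p$. For smooth decreasing losses the resulting threshold on $p$ is exact: beyond it, every learner loses a power of $T$. We also give a quadratic-time algorithm whose constant is polynomial in the scale. For Gaussian-kernel logistic regression it is minimax optimal in the horizon, predictor norm, noise variance, bandwidth and mean number of queries.

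## 1 Introduction

A sensor or an assay can often be run several times on the same object, but every run has a cost and none returns the true value. Cesa-Bianchi, Shalev-Shwartz and Shamir [5] modeled this as an online game. An adversary chooses the examples and the zero-mean noise, the learner requests noisy copies, and regret is measured on the clean data. Their main theorem gives $O(\sqrt T)$ regret for dot-product and Gaussian kernels, with exponential tails on the number of copies per round.

That theorem expands the derivative of the loss in one power series about the origin. For the logistic loss its bound is infinite as soon as predictions can exceed $\pi/2$, however many copies are allowed. For the Gaussian kernel and the smoothed hinge loss, the bound is doubly exponential in the scale of the data. We prove two improvements, each with a converse.

The first determines how light the query tail can be (Theorems 1 and 3). For example, take the logistic loss, the kernel $e^{-\|x-x'\|^2/\sigma^2}$, predictors of norm at most $W$, and copies with second moment at most $B$. A geometric number of copies with mean $m$ allows $O(\sqrt T)$ regret if $m>m^*$, and does not if $m<m^*$, where
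$$m^*=\frac{4B}{\sigma^2\ln(1+2\pi^2/W^2)} .$$

The second concerns constants and running time (Theorems 2 and 4). It applies to every convex loss that is real analytic on the range of the predictions, and it lowers the running time from cubic to quadratic in $T$. In the same example, with noise variance $v$ and $m\ge1$ copies on average, it gives regret of order
$$W\sqrt{T\Bigl(1+\frac{W^2v}{m\sigma^2}\Bigr)},$$
which is optimal for large $W$ and $T$. The two upper bounds use different estimators. The one that reaches the exact threshold comes with no explicit constant or running time.

Earlier work is reviewed next. Sec. 2 fixes the model, Sec. 3 develops the estimators, and Sec. 4 states the results. Proofs are in Sec. 5 and the appendices, and Sec. 6 lists open questions.

### 1.1 Related Work

The closest work is [5] and its journal version [6], which adds results under side information about the noise. Their estimator goes back to Singh [16]. Chopin, Crucinio and Singh [7] expand a scalar function about a pilot estimate of the mean. They point out that the pilot can fail, in which case finite variance is no longer guaranteed. We avoid this by moving the center with the order of the expansion. We use the randomized telescoping of [16, 14] and the robust selection rule of Nemirovski and Yudin (see [9]).

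Multilevel Monte Carlo [4, 8, 10] yields unbiased or nearly unbiased gradients under finite smoothness. Root-$T$ rates for smooth losses with a finite *mean* sample size are therefore not new in themselves. However, those sample sizes have polynomial tails, and the usual analyses assume identically distributed copies with more than two moments. We keep the exponential tails and the weak noise assumptions of [5].

The link between tails and regularity is also known. For coin flips, Bhandari and Bose [3] derive differentiability from moments of the stopping time. Nacu and Peres [12] show that a function of the bias can be simulated with exponential tails exactly when it is real analytic. Stefanski [17] connects unbiased estimation under Gaussian noise with entire functions. We identify the exponential rate itself, for kernel predictors in any dimension, and our converse covers all learners, including biased and adaptive ones. The upper bound borrows Gelfand's proof of the Wiener–Lévy theorem (see [15]). The lower bounds use the methods of Le Cam and Assouad (see [18]) and a duality in the spirit of Barankin [2].

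## 2 Setting

Let $Q(a)=\sum_n\beta_na^n$ be nonconstant with all $\beta_n\ge0$, and let $\gamma\ge0$. We use the feature map and predictors
$$\Psi(x)=e^{-\gamma\langle x,x\rangle}\bigoplus_{n\ge0}\sqrt{\beta_n}\,x^{\otimes n},\qquad f_w(x)=\langle w,\Psi(x)\rangle,\qquad x\in\mathbb R^d .$$
This covers both families of [5].

*Dot-product kernels:* $\gamma=0$, and the kernel is $Q(\langle x,x'\rangle)$.

*Gaussian kernels:* $\gamma=1/\sigma^2$ and $Q(a)=e^{2a/\sigma^2}$.

The vector $w$ is always real. For complex arguments, $\langle\cdot,\cdot\rangle$ is extended bilinearly and $\|\cdot\|$ is the Hermitian norm.

In round $t$ the learner chooses $w_t$ with $\|w_t\|\le W$, and the adversary chooses $x_t\in\mathbb R^d$ and $y_t\in\{\pm1\}$. The learner sees $y_t$ and requests $N_t$ copies $X_1,X_2,\dots$ from an *oracle*. Conditionally on the past, each copy satisfies
$$\mathbb E X_j=x_t,\qquad \mathbb E\|X_j\|^2\le B,\qquad \mathbb E\|X_j-x_t\|^2\le v .$$
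The copies need not be independent or identically distributed, but the oracle does not see the learner's coins for the current round. The third condition is automatic for $v=B$, which is our convention outside Theorems 2 and 4 and Lemma 2. For a convex differentiable loss $\ell$, the regret is
$$R_T=\mathbb E\Bigl[\sum_{t=1}^T\ell(y_tf_{w_t}(x_t))-\min_{\|w\|\le W}\sum_{t=1}^T\ell(y_tf_w(x_t))\Bigr].$$

Instances lie in $\mathbb B=\{x:\|x\|^2\le B\}$. Predictions lie in $I=[-W\kappa,W\kappa]$, where $\kappa=\max_{\mathbb B}\|\Psi\|$.

A learner, meaning one strategy for each horizon, has **tail rate** $p>1$ if for some constant $K$,
$$\frac1T\sum_{t=1}^T\mathbb P(N_t\ge n)\le Kp^{-n}\qquad\text{for all }n,\ T\text{ and adversaries.}$$
The main example is the geometric law $\mathbb P(N_t\ge n)=p^{-n}$, whose mean is $1/(p-1)$. Throughout, $pB$ is assumed smaller than the radius of convergence of $Q$. This is no restriction for polynomial, exponential or Gaussian kernels.

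## 3 Techniques

### 3.1 Online Gradient Descent

Put $F_w(x)=\ell'(f_w(x))\Psi(x)$. The gradient of the loss on $(x,y)$ at $w$ is $yF_{yw}(x)$. As in [5], we run Zinkevich's algorithm [19] on unbiased estimates of this vector. The task is to estimate $F_w(x)$ from few copies of $x$, with a second moment bounded uniformly in $w$ and $d$.

### 3.2 An Algebra of Unbiased Estimators

Let $\theta$ be a map from $(\mathbb R^d)^n$ to a complex Hilbert space that is affine in each argument. Successive conditioning gives $\mathbb E\,\theta(X_1,\dots,X_n)=\theta(x,\dots,x)$ for every oracle with mean $x$. Let $[\theta]$ be the supremum of $(\mathbb E\|\theta(X_1,\dots,X_n)\|^2)^{1/2}$ over all oracles. For a function $F$ on $\mathbb B$, define
$$\|F\|_p=\inf\Bigl\{\sum_{n\ge0}p^{n/2}[\theta_n]\;:\;F(x)=\sum_{n\ge0}\theta_n(x,\dots,x)\text{ on }\mathbb B\Bigr\},$$
where $\theta_n$ ranges over such maps of $n$ arguments.

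**Lemma 1.**

*(a) The norm $\|\cdot\|_p$ dominates the supremum norm and is countably subadditive. For scalar $f$, it satisfies $\|fF\|_p\le\|f\|_p\|F\|_p$.*

*(b) If $\theta$ is $n$-linear with operator norm $c$, then $x\mapsto\theta(x,\dots,x)$ has norm at most $c(pB)^{n/2}$.*

*(c) If $\|F\|_p<M$, then $F(x)$ has an unbiased estimator with second moment at most $\frac p{p-1}M^2$ that uses $N$ copies, where $\mathbb P(N\ge n)=p^{-n}$.*

*Proof.* The noiseless oracle gives the first claim of (a). The oracle that is uniform on $\{\pm\sqrt B e_i\}$ shows that $[\theta]$ controls every coefficient of $\theta$. Hence expansions with summable costs can be added term by term. To multiply two expansions, apply the two factors to consecutive blocks of arguments. Given the first block, the remaining copies again form an oracle, so $[\cdot]$ is submultiplicative.

Part (b) follows by successive conditioning. For (c), return $\frac{p^{N+1}}{p-1}\theta_N(X_1,\dots,X_N)$. Its mean is $F(x)$ and its second moment is at most $\frac p{p-1}\sum_np^n[\theta_n]^2$. ∎

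Scalar functions of finite norm thus form a Banach algebra, and composition with $\ell'$ becomes a question about spectra. The relevant complex points are averages with complex weights:
$$\Omega_p^d=\Bigl\{\sum_k\nu_ka_k\;:\;a_k\in\mathbb B,\ \nu_k\in\mathbb C,\ \sum_k\nu_k=1,\ \sum_k|\nu_k|\le\sqrt p\Bigr\}\subset\mathbb C^d,$$
where the sums are finite. The corresponding predictions form the set
$$D_p=\{f_w(z):z\in\Omega_p^2,\ \|w\|\le W\}\subset\mathbb C .$$
Two dimensions suffice here. If $z\in\Omega_p^d$, projecting the $a_k$ onto a plane containing $\operatorname{Re}z$ and $\operatorname{Im}z$ shows that $f_w(z)\in D_p$. The set $\Omega_p^d$ is compact by Carathéodory's theorem, and $D_p$ is compact by weak compactness of the ball. As $p\downarrow1$, these sets decrease to $\mathbb B$ and $I$.

### 3.3 Taylor Estimators with a Moving Center

Our second estimator is explicit. Suppose that a Hilbert-valued map $F$ is holomorphic, with $\|F\|\le M$, at all points of $\mathbb C^d$ at distance less than $r$ from $\mathbb B$. Let $Z_1,Z_2,\dots$ be the averages of consecutive batches of $b\ge600^2v/r^2$ copies.

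For $j\ge0$, consider the points $Z_1,\dots,Z_{2j+3}$. Select the one that is the center of the smallest closed ball containing $j+2$ of them, and let $c_j$ be its projection onto $\mathbb B$. Let $P_j$ be the degree-$j$ Taylor polynomial of $F$ at $c_j$. Put $P_{-1}=0$ and $c_{-1}=c_0$. Expand
$$(P_j-P_{j-1})(c_j+h)=\sum_{k=0}^jA_k(h,\dots,h)$$
with symmetric $k$-linear maps $A_k$. Using the fresh directions $h_i=Z_{2j+3+i}-c_j$, set $\Theta_j=\sum_{k\le j}A_k(h_1,\dots,h_k)$.

> **Subroutine 1:** `Moving_Center`$(F,b)$
>
> Sample $J\ge0$ with $\mathbb P(J=j)=63\cdot64^{-j-1}$.
>
> Request $3b(J+1)$ copies and return $64^{J+1}\Theta_J/63$.

**Lemma 2.** *The output has mean $F(x)$ and second moment at most $1200M^2$.*

*Proof.* Each $Z_i$ has conditional variance at most $s^2$, where $s=r/600$. Let $l=j+2$. If $l$ of the first $2l-1$ points are within distance $a$ of $x$, then the selected ball has radius at most $2a$ and contains one of them. In that case $\|c_j-x\|\le3a$. Otherwise $l$ points are farther than $a$ from $x$. By Chebyshev's inequality and successive conditioning, this has probability at most $4^l(s/a)^{2l}$.

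Hence $\delta=\max\{6s,\|c_j-x\|,\|c_{j-1}-x\|\}$ satisfies $\mathbb P(\delta>6s\lambda)\le2\lambda^{-2j-2}$ for $\lambda\ge1$. Integrating, and writing $\tau=8\delta/r$,
$$\mathbb E\tau^{2j}\le(1+2j)(48s/r)^{2j}\le(1+2j)128^{-j}.\tag{1}$$

If $\|z-c_j\|\le2\delta$, then $z$ is within $4\delta$ of both centers. By Cauchy's estimate, the degree-$k$ term of either Taylor series at $z$ has norm at most $M(\tau/2)^k$. If $\tau\le1$, both $P_j(z)$ and $P_{j-1}(z)$ are within $2M\tau^j$ of $F(z)$. If $\tau>1$, both have norm at most $2M\tau^j$. In either case,
$$\|P_j(z)-P_{j-1}(z)\|\le4M\tau^j,\qquad\|P_j(x)-F(x)\|\le4M\tau^j.\tag{2}$$

Banach's theorem [1] states that a symmetric multilinear form on a real or complex Hilbert space has the same norm as its restriction to the diagonal. It extends to vector-valued maps by composing with linear functionals. With Cauchy's estimate and (2), it gives $\|A_k\|\le4M\tau^j(2\delta)^{-k}$.

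Condition on the first $2j+3$ batches. Each $h_i$ has conditional second moment at most $2\delta^2$. So the conditional $L^2$ norm of $\Theta_j$ is at most $4M\tau^j\sum_k2^{-k/2}\le14M\tau^j$. By (1), the second moment of the output is at most
$$\tfrac{64}{63}\cdot196M^2\sum_j(1+2j)2^{-j}\le1200M^2 .$$
Finally, $\mathbb E\Theta_j=\mathbb E[P_j(x)-P_{j-1}(x)]$. These terms telescope to $F(x)$ by (1) and (2). ∎

## 4 Main Results

### 4.1 Algorithm

> **Algorithm 1:** Projected descent with estimated gradients
>
> Set $w_1=0$. For $t=1,\dots,T$:
>
> 1. Receive $y_t$ and compute an unbiased estimate $g_t$ of $y_tF_{y_tw_t}(x_t)$.
> 2. Let $w_{t+1}$ be the projection of $w_t-\eta g_t$ onto $\{\|w\|\le W\}$.

Call $p>1$ *admissible* if some holomorphic function on a neighborhood of $D_p$ agrees with $\ell'$ on $I$. Let $p^*$ be the supremum of the admissible values, with $p^*=1$ if there are none. Thus $p^*>1$ exactly when $\ell'|_I$ extends analytically to a neighborhood of $I$.

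**Theorem 1.** *Let $1<p<p^*$. Algorithm 1 can be implemented so that $\mathbb P(N_t\ge n)=p^{-n}$ in every round and*
$$R_T\le C\sqrt T .$$
*The constant $C$ depends on $\ell$, the kernel, $B$, $W$ and $p$, but not on $d$ or $T$.*

For dot-product kernels this is the same query law as in [5]. With parameter $p_0$, the query count there has generating function $\varphi(s)\varphi(\varphi(s))$, where $\varphi(s)=\frac{p_0-1}{p_0-s}$. This is geometric with $p=p_0-1+1/p_0<p_0$. The bound of [5] needs the Taylor series of $\ell'$ to converge on a disc of radius at least $2W\sqrt{Q(p_0B)}$. The set $D_p$ lies in the disc of half that radius, and it shrinks to a segment as $p\downarrow1$.

For the second result, choose $\Lambda$ such that $\Psi$ is holomorphic within distance $1/\Lambda$ of $\mathbb B$ and
$$\|\Psi(x+h)-\Psi(x)\|\le\kappa\Lambda\|h\|\qquad(x\in\mathbb B,\ h\in\mathbb C^d,\ \|h\|<1/\Lambda).\tag{3}$$
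Such a $\Lambda$ exists independently of $d$. One can take $\Lambda=4/\sigma$ for Gaussian kernels and $\Lambda=2q/\sqrt B$ for polynomial kernels of degree $q$ (Appendix A).

**Theorem 2.** *Suppose that $\ell'|_I$ has a holomorphic extension bounded by $G$ on the open $\rho$-neighborhood of $I$. Let*
$$b=1+\bigl\lfloor600^2\,v\Lambda^2\max\{1,W\kappa/\rho\}^2\bigr\rfloor .$$
*For every $m>0$, Algorithm 1 can be implemented so that:*

- *$\mathbb EN_t\le m$ and $\mathbb P(N_t\ge n)\le4^{-n/b}$ in every round;*
- *the expected running time is $O(dT^2+dmT)$;*
- *for an absolute constant $C$,*
$$R_T\le C\,GW\kappa\sqrt{T(1+b/m)} .$$

Time is counted in arithmetic operations. We assume that the first $n$ Taylor coefficients of $\ell'$, $Q$ and $\exp$ at a real point can be computed in time polynomial in $n$. The corresponding running time in [5] is $O(T^3(1+dm))$.

### 4.2 Loss Function Examples

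The first two examples are derived in Appendix A.

**Example 1.** For the linear kernel, $D_p$ is the filled ellipse with foci $\pm W\sqrt B$ and minor semi-axis $W\sqrt{(p-1)B}$.

**Example 2.** For the Gaussian kernel, $D_p$ is the filled ellipse with foci $\pm W$ and minor semi-axis
$$W\sqrt{\bigl(e^{4(p-1)B/\sigma^2}-1\bigr)/2}.$$

**Example 3.** The logistic loss has $\ell'(a)=-1/(1+e^a)$, with poles at the odd multiples of $i\pi$. The critical mean $m^*=1/(p^*-1)$ is therefore $W^2B/\pi^2$ for the linear kernel, and the value given in Sec. 1 for the Gaussian kernel. Theorem 2 applies with $G=1$ and $\rho=\pi/2$. For the Gaussian kernel and $W,m\ge1$ it gives
$$R_T=O\Bigl(W\sqrt{T\bigl(1+W^2v/(m\sigma^2)\bigr)}\Bigr).\tag{4}$$
Since $v\le B$, we have $b=O(1+m^*)$. Taking $m=b$ gives the noise-free order $W\sqrt T$, with a query count dominated by a geometric variable of mean $O(1+m^*)$.

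**Example 4.** The smoothed hinge loss of [5] has $\ell'(a)=(\operatorname{Erf}(s(a-1))-1)/2$, which is bounded by $3$ for $|\operatorname{Im}a|\le1/s$. For the Gaussian kernel and $s,W,m\ge1$, we obtain (4) with $v$ replaced by $s^2v$. The bound in [5] is exponential in $s^2W^2$ and doubly exponential in $B/\sigma^2$.

The exponent printed in the Gaussian theorem of [5] is not scale invariant, because a square root is missing from the feature map in its proof. With the root restored, that calculation gives the exponent $2(p_0+\sqrt{p_0})B/\sigma^2$. Our comparisons hold for either version.

### 4.3 Fewer Copies Are Not Enough

Theorem 1 cannot be extended beyond $p^*$, even with bounded noise and independent, identically distributed copies.

**Theorem 3.** *Suppose that $\ell'$ is Lipschitz and strictly negative on $I$, and let $p>p^*$. There is $\epsilon>0$ such that, already for $d=3$, no learner with tail rate $p$ has worst-case regret $O(T^{1/2+\epsilon})$.*

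For these losses, $O(\sqrt T)$ regret with some exponential query tail is therefore possible *if and only if* $\ell'|_I$ extends analytically to a neighborhood of $I$. By Example 3, the tail rate in Theorem 2 must in general depend on the scale of the problem.

The bound (4) cannot be improved even if the tail requirement is dropped.

**Theorem 4.** *There are absolute constants $c,W_0>0$ with the following property. Consider the logistic loss and the Gaussian kernel, with $W\ge W_0$, $v,m>0$ and $B\ge v+2\sigma^2$. For all sufficiently large $T$ there is a dimension in which every learner making at most $mT$ queries in expectation has worst-case regret at least*
$$c\,W\sqrt{T\bigl(1+W^2v/(m\sigma^2)\bigr)} .$$

## 5 Proofs

### 5.1 Preliminary Result

Write $\nabla_t$ for the true gradient, and $\mathbb E_t$ for expectation given the past and $(x_t,y_t)$. The following is standard.

**Lemma 3.** *If $\mathbb E_tg_t=\nabla_t$ and $\mathbb E_t\|g_t\|^2\le V$, then $\eta=W/\sqrt{VT}$ gives $R_T\le2W\sqrt{VT}$.*

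*Proof.* Telescoping $\|w_t-w\|^2$ as in [19] gives, for all $\|w\|\le W$,
$$\sum_t\langle g_t,w_t-w\rangle\le\frac{W^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2 .$$
The right side has mean at most $W\sqrt{VT}$. By convexity, the realized regret exceeds it by at most $\sum_t\langle\nabla_t-g_t,w_t\rangle+W\|\sum_t(\nabla_t-g_t)\|$. The first term has mean zero. The second has mean at most $W\sqrt{VT}$, by orthogonality of martingale differences. ∎

### 5.2 Proof of Theorem 1

Rescale so that $B=1$. We first work in a fixed dimension, and then show that every predictor is close to one of finitely many functions of a bounded number of variables.

Fix $k$, and write points of $\mathbb R^{k+1}$ as $(u,s)$ with $s\in\mathbb R$. Let $\mathcal N$ consist of the functions on the unit ball of $\mathbb R^{k+1}$ of the form
$$\sum_jc_j\prod_{i=1}^{n_j}a_{ji},\qquad\sum_j|c_j|p^{n_j/2}<\infty,$$
where each $a_{ji}$ is a complex affine function bounded by $1$ on the ball. The norm is the infimum of the second sum. It dominates the supremum norm and is submultiplicative and countably subadditive. So $\mathcal N$ is a commutative unital Banach algebra.

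**Lemma 4.**

*(a) Let $e(\xi)=P(\xi)e^{-\gamma\langle\xi,\xi\rangle}$, where $P$ is a polynomial in $k+1$ variables. Then $e\in\mathcal N$, and its spectrum is contained in $e(\Omega_p^{k+1})$.*

*(b) Let $U$ be a $k\times d$ matrix with orthonormal rows, and put $x^\perp=x-U^\top Ux$. If $\Phi\in\mathcal N$ is even in $s$, then $\Phi^U(x)=\Phi(Ux,\|x^\perp\|)$ satisfies $\|\Phi^U\|_p\le\|\Phi\|_{\mathcal N}$.*

*Proof.* (a) In a commutative unital Banach algebra, the spectrum of $e$ is the set of values $\chi(e)$ of the nonzero multiplicative linear functionals $\chi$, and each such $\chi$ has norm one [15, Ch. 11]. Let $z\in\mathbb C^{k+1}$ list the values of $\chi$ on the coordinate functions. The exponential series converges in $\mathcal N$, so $e\in\mathcal N$ and $\chi(e)=e(z)$.

Every complex affine function $a$ satisfies
$$|a(z)|=|\chi(a)|\le\sqrt p\max_{\|\xi\|\le1}|a(\xi)|.$$
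Hence no linear functional separates $(1,z)$ from the compact, convex, balanced set $\{\sum_i\nu_i(1,\xi_i):\sum_i|\nu_i|\le\sqrt p,\ \|\xi_i\|\le1\}$. So $(1,z)$ belongs to this set, which means that $z\in\Omega_p^{k+1}$.

(b) We use the S-lemma [13]: if a real quadratic polynomial $q$ is at most $1$ on the unit ball, then for some $\lambda\ge0$ we have $q(\xi)\le1+\lambda(\|\xi\|^2-1)$ everywhere. Consequently, if an affine $a$ is bounded by $1$ on the ball,
$$\mathbb E|a(Y)|^2\le1\qquad\text{whenever }\mathbb E\|Y\|^2\le1.\tag{5}$$

For such an $a(u,s)=\alpha+\langle\beta,u\rangle+\beta's$, define the $(d+1)\times(d+1)$ matrices
$$\Gamma(x)=\begin{pmatrix}0&(x^\perp)^\top\\x^\perp&0\end{pmatrix},\qquad\hat a(x)=(\alpha+\langle\beta,Ux\rangle)\,\mathrm{Id}+\beta'\,\Gamma(x).$$
The matrix $\hat a(x)$ is affine in $x$, and $\Gamma(x)$ is symmetric with eigenvalues in $\{0,\pm\|x^\perp\|\}$. For a complex unit vector $\omega$, the spectral theorem writes $\|\hat a(x)\omega\|^2$ as an average of values $|a(Ux,s)|^2$ with $\|Ux\|^2+s^2\le\|x\|^2$. By (5), $\mathbb E\|\hat a(X)\omega\|^2\le1$ whenever $\mathbb E\|X\|^2\le1$.

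Let $e_0$ be the first basis vector. Successive conditioning now shows that
$$\theta(x_1,\dots,x_n)=e_0^\top\hat a_n(x_n)\cdots\hat a_1(x_1)e_0$$
has $[\theta]\le1$. The spectral measure of $\Gamma(x)$ at $e_0$ is uniform on $\pm\|x^\perp\|$. So $\theta(x,\dots,x)$ is the average of the two values $\prod_ia_i(Ux,\pm\|x^\perp\|)$. Summing over an expansion of the even function $\Phi$ proves (b). ∎

**Lemma 5.** *For every $\epsilon>0$ there are an integer $k$ and a finite set $\mathcal E$ of predictors of norm at most $W$ on $\mathbb R^{k+1}$, each of the form $P(u)e^{-\gamma(\|u\|^2+s^2)}$ with $P$ a polynomial, with the following property. For all $d\ge k$ and $\|w\|\le W$, there are $U$ and $e\in\mathcal E$ such that $\|f_w-e^U\|_p\le\epsilon$.*

*Proof.* We may assume that the tensors $w_n$ comprising $w$ are symmetric. Put $g(x)=\sum_n\sqrt{\beta_n}\langle w_n,x^{\otimes n}\rangle$. For $n\ge1$, view $w_n$ as a $d\times d^{n-1}$ matrix $A_n$. The matrix $\sum_nA_nA_n^\top$ has trace at most $W^2$. Let the rows of $U$ be its top $k$ eigenvectors, and put $\Pi=U^\top U$. Then $\|A_n^\top x^\perp\|\le W\|x\|/\sqrt k$ for all $n$.

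By symmetry,
$$\langle w_n,x^{\otimes n}-(\Pi x)^{\otimes n}\rangle=\sum_{i=1}^n\langle w_n,\,x^\perp\otimes x^{\otimes(i-1)}\otimes(\Pi x)^{\otimes(n-i)}\rangle .$$
Lemma 1 therefore gives
$$\|g-g\circ\Pi\|_p\le\frac W{\sqrt k}\sum_nn\sqrt{\beta_n}\,p^{n/2}.$$
The series converges because the radius of convergence of $Q$ exceeds $p$. Choose $k$ to make the bound at most $\epsilon e^{-\gamma p}/3$.

Discarding the degrees above $n_1$ in $g\circ\Pi$ costs at most $W\sum_{n>n_1}\sqrt{\beta_n}p^{n/2}$, which is equally small for large $n_1$. The remaining coefficients $(U^{\otimes n}w_n)_{n\le n_1}$ lie in a ball of radius $W$ whose dimension does not depend on $d$. By Lemma 1(b), rounding them to a fine enough finite net of that ball also costs at most $\epsilon e^{-\gamma p}/3$. Finally, multiply by $e^{-\gamma\|x\|^2}$, whose norm is at most $e^{\gamma p}$ by Lemma 1. ∎

We now prove the theorem. Since $p$ is admissible, there are $\rho,G>0$ and an extension $\phi$ of $\ell'|_I$ that is holomorphic and bounded by $G$ on the $2\rho$-neighborhood of $D_p$. On the $\rho$-neighborhood, $\phi_j=\phi^{(j)}/j!$ is bounded by $G\rho^{-j}$. Fix a cycle $\mathcal C$ in that neighborhood, disjoint from $D_p$, for which Cauchy's formula holds on $D_p$. Apply Lemma 5 with $\epsilon=\rho/2$, padding instances with zeros if $d<k$.

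By Lemma 4(a), each $e\in\mathcal E$ has spectrum in $D_p$, so its resolvent is continuous on $\mathcal C$. Hence
$$\phi_j\circ e=\frac1{2\pi i}\oint_{\mathcal C}\phi_j(\zeta)(\zeta-e)^{-1}d\zeta$$
belongs to $\mathcal N$ and has norm at most $C_0\rho^{-j}$. One constant $C_0$ serves the whole finite set $\mathcal E$. These functions are even in $s$, so Lemma 4(b) gives $\|\phi_j\circ e^U\|_p\le C_0\rho^{-j}$.

Given $w$, take $e$ and $U$ from Lemma 5. On $\mathbb B$ we have the Taylor expansion
$$\ell'\circ f_w=\sum_{j\ge0}(\phi_j\circ e^U)\,(f_w-e^U)^j .$$
By Lemma 1, $\|\ell'\circ f_w\|_p\le2C_0$, and therefore
$$\|F_w\|_p\le2C_0\,e^{\gamma p}\sum_n\sqrt{\beta_n}\,p^{n/2}.$$
This bound is independent of $w$ and $d$. Take the real part of the estimator in Lemma 1(c), and apply Lemma 3. ∎

### 5.3 Proof of Theorem 2

Let $r=\Lambda^{-1}\min\{1,\rho/(W\kappa)\}$. If $x\in\mathbb B$ and $\|h\|<r$, then (3) gives $\|\Psi(x+h)\|\le2\kappa$ and $|f_w(x+h)-f_w(x)|<\rho$. So Lemma 2 applies to $F_w$ with $M=2G\kappa$ and the stated $b$.

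Put $\alpha=\min\{1/64,m/(4b)\}$. With probability $\alpha$, run Subroutine 1 on $y_tF_{y_tw_t}$ and divide its output by $\alpha$. Otherwise set $g_t=0$. This estimate is unbiased with second moment at most $1200M^2/\alpha$, and Lemma 3 gives the regret bound. The query count satisfies
$$\mathbb EN_t=3b\alpha\cdot\tfrac{64}{63}\le m,\qquad\mathbb P(N_t\ge n)\le\alpha\,64^{1-n/(3b)}\le4^{-n/b}\quad(n\ge1).$$

It remains to bound the time. The vector $\Theta_j$ is a linear combination of $O((j+1)^2)$ mixed directional derivatives of $F_w$ of order at most $j$. They are taken at $c_j$ or $c_{j-1}$, along the directions $h_i$ and $c_j-c_{j-1}$. By Leibniz's rule, $\Theta_j$ is a combination of $O((j+1)^22^j)$ such derivatives of $\Psi$. We call these *atoms* and store each by its point and directions.

The inner product of two atoms of total order $n$ is a mixed derivative of the kernel. It is obtained by evaluating the kernel in the algebra $\mathbb R[\varepsilon_1,\dots,\varepsilon_n]/(\varepsilon_1^2,\dots,\varepsilon_n^2)$. A product there costs $O(3^n)$, so this takes time $d\,3^n\operatorname{poly}(n)$. The derivatives of $f_{w_t}$ are inner products of $w_t$ with atoms, and those of $\ell'\circ f_{y_tw_t}$ follow by the same arithmetic. The same inner products update $\|w_t\|^2$ for the projection.

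Apart from reading the copies, round $t$ therefore costs $O(d\sum_{t'\le t}7^{J_t+J_{t'}})$. Since $\mathbb E\,49^J<\infty$, this has mean $O(dt)$. ∎

### 5.4 Proof of Theorem 3

Rescale so that $B=1$. We assume the following statement and deduce that every $q\in(1,p)$ is admissible, contradicting $p>p^*$.

$(*)$ For every $\epsilon>0$, some learner in dimension $3$ has tail rate $p$ and worst-case regret $O(T^{1/2+\epsilon})$.

Fix $n_0\ge1$ with $\beta_{n_0}>0$, and put $H(u)=u_1^{n_0-1}e^{-\gamma\langle u,u\rangle}$ for $u\in\mathbb C^2$. Given points $a_1,\dots,a_r$ in the open unit disc of $\mathbb R^2$ and a probability vector $\mu$ with positive entries, define
$$\mathcal V=\Bigl\{\nu\in\mathbb C^r:\sum_k\nu_k=1,\ |\nu_k|<\sqrt p\,\mu_k\text{ for all }k\Bigr\},\qquad u(\nu)=\sum_k\nu_ka_k .$$
The set $\mathcal V$ is a convex domain in a hyperplane. Let $E$ be a closed real ball about $\mu$ in this hyperplane on which $0<\nu_k\le p^{1/8}\mu_k$ for all $k$.

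**Lemma 6.** *Assume $(*)$, and let $f$ be a predictor on $\mathbb R^2$ of norm less than $W$. Then $g(\nu)=H(u(\nu))\,\ell'(f(u(\nu)))$ extends holomorphically from $E$ to $\mathcal V$.*

*Proof.* Fix $\epsilon<1/4$ and a learner from $(*)$. For $\xi\in\{1,\dots,r\}^n$, write $\Pi_\xi(\nu)=\prod_{j\le n}\nu_{\xi_j}/\mu_{\xi_j}$. Let $c$ be a finitely supported signed measure on $E$, with nonzero weights $c_i$ at points $\nu^i$, $i\ge1$. Define
$$A(c)=\sum_ic_ig(\nu^i),\qquad J(c)=\sum_{n\ge1}np^{-n/2}\max_{\xi\in\{1,\dots,r\}^n}\Bigl|\sum_ic_i\Pi_\xi(\nu^i)\Bigr| .$$
We first prove
$$|A(c)|\le C\,J(c)^{1-4\epsilon}\|c\|_1^{4\epsilon}.\tag{6}$$
Constants here do not depend on $c$, on $T$, or on the parameter $\eta$ below. By homogeneity we may assume $\|c\|_1=1$. Then $J(c)\le C$.

*The adversaries.* Put $\nu^0=\mu$, $c_0=0$ and $f_i=f(u(\nu^i))$. Independently in each round, draw the index $0$ with probability $1/2$ and the index $i\ge1$ with probability $|c_i|/2$. Set $y=1$ with probability
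$$\frac{\ell'(-f_i)}{\ell'(f_i)+\ell'(-f_i)} .$$
This probability is bounded away from zero, and it makes $f_i$ an optimal prediction for index $i$. Let $\pi_i$ be the joint probability of index $i$ and label $1$.

For a small real $\eta$, the instance is $(u(\nu^i),s)$. Here $s=0$ if $y=-1$, and $s=s_i=\eta c_i/\pi_i$ if $y=1$. Note that $|s_i|\le C|\eta|$.

Fix $\delta>0$ with $\|a_k\|^2+\delta^2\le1$ for all $k$. Each copy is $(a_\xi,\delta\zeta)$, where $\xi\sim\nu^i$ and $\zeta$ is an independent sign with mean $s/\delta$. We keep $|\eta|$ below a constant small enough that $1+|s_i|/\delta\le\min\{3/2,p^{1/8}\}$. This is a valid oracle. Let $L_\eta$ denote the expected loss in one round, and $\mathbb P_\eta$ the law of the learner's observations and coins.

*No predictor is good for both $\eta$ and $-\eta$.* Predictors of norm at most $W$ have uniformly bounded second derivatives on $\mathbb B$. Since $\ell$ is convex and Lipschitz on $I$, every such predictor $\tilde f$ satisfies
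$$L_\eta(\tilde f)+L_{-\eta}(\tilde f)\ge2L_0(\tilde f)-C\eta^2\ge2L_0(f)-C\eta^2 .$$
For a small fixed $\tau>0$, both functions $e^{-\gamma s^2}(f(u)\pm\tau sH(u))$ are predictors of norm at most $W$. Since $\ell'$ is Lipschitz, their values under $L_\eta$ are $L_0(f)\pm\tau\eta A(c)+O(\eta^2)$. So for $\eta>0$, the excess losses of any $\tilde f$ under $L_\eta$ and $L_{-\eta}$ sum to at least
$$2\tau\eta|A(c)|-C\eta^2.\tag{7}$$

*The two adversaries are hard to distinguish.* The probability of label $1$ and given first $n$ copies $(\xi_j,\zeta_j)_{j\le n}$ is $\Lambda_\eta\prod_j(\mu_{\xi_j}/2)$, where
$$\Lambda_\eta=\sum_{i\ge0}\pi_i\,\Pi_\xi(\nu^i)\prod_{j\le n}(1+s_i\zeta_j/\delta)\ \ge\ \pi_0 .$$
Expanding the last product to first order gives
$$|\Lambda_\eta-\Lambda_0|\le\frac{n|\eta|}\delta\Bigl|\sum_ic_i\Pi_\xi(\nu^i)\Bigr|+C\eta^2n^2p^{n/4}.$$

The learner's stopping decisions cancel in the likelihood ratio, and rounds with label $-1$ have ratio one. Bounding relative entropy by the $\chi^2$ divergence, round $t$ contributes at most
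$$\mathbb E_0\Bigl[\mathbf 1_{\{y_t=1\}}\frac{(\Lambda_\eta-\Lambda_0)^2}{\Lambda_\eta\Lambda_0}\Bigr],$$
evaluated at $n=N_t$. The chain rule and the tail condition under $\mathbb P_0$ now yield
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm\eta})\le CT\bigl(\eta^2J(c)^2+\eta^4\bigr).$$

Take $\lambda\in(J(c),J(c)+1)$, $T=\lceil\lambda^{-4}\rceil$ and $\eta=c'\lambda$, with $c'$ a small constant. By Pinsker's inequality, $\mathbb P_\eta$ and $\mathbb P_{-\eta}$ are within total variation $1/2$. So the two regrets sum to at least $T/2$ times (7). Comparing with $(*)$ gives
$$|A(c)|\le C\lambda+C\lambda^{-1}T^{-1/2+\epsilon}\le C\lambda^{1-4\epsilon}.$$
Letting $\lambda\downarrow J(c)$ proves (6).

*Duality.* Put $\alpha=4\epsilon$. By (6) and the weighted AM–GM inequality, for every integer $j\ge0$,
$$|A(c)|\le C\bigl(2^{j\alpha}J(c)+2^{j(\alpha-1)}\|c\|_1\bigr).$$
The right side is the norm of a linear image of $c$ in a weighted $\ell_1$-sum of $\ell_1(E)$ and the spaces $\ell_\infty(\{1,\dots,r\}^n)$. Extend $A$ to that sum by the Hahn–Banach theorem, and evaluate at point masses. We obtain
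$$G_j=\sum_{n\ge1}\ \sum_{\xi\in\{1,\dots,r\}^n}\lambda_{j,\xi}\Pi_\xi,\qquad\sum_{\xi\in\{1,\dots,r\}^n}|\lambda_{j,\xi}|\le C2^{j\alpha}np^{-n/2},$$
with $|G_j-g|\le C2^{j(\alpha-1)}$ on $E$. By the definition of $\mathcal V$, each $G_j$ is holomorphic there and is $O(2^{j\alpha})$ on every compact subset.

Take convex domains with $E\subset\mathcal U'\Subset\mathcal U\Subset\mathcal V$. A real ball is not pluripolar, so the two-constants theorem [11, Sec. 4.5] applies. It provides $\vartheta>0$, depending only on these sets, such that every bounded holomorphic function $\Phi$ on $\mathcal U$ satisfies
$$\sup_{\mathcal U'}|\Phi|\le(\sup_E|\Phi|)^\vartheta(\sup_{\mathcal U}|\Phi|)^{1-\vartheta}.$$
Hence $|G_{j+1}-G_j|=O(2^{j(\alpha-\vartheta)})$ on $\mathcal U'$. If we choose $\epsilon<\vartheta/4$, then $G_j$ converges on $\mathcal U'$ to a holomorphic extension of $g$. Such extensions are determined by their values on $E$, and the domains $\mathcal U'$ exhaust $\mathcal V$. ∎

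It remains to pass from the compositions $\ell'\circ f$ to $\ell'$ itself.

*Real analyticity.* Let $|a|<W\kappa$. Choose $u^0=(t,0)$ with $0<t<1$ and $W\|\Psi(u^0)\|>|a|$. For small $\tau>0$, the predictor
$$f(u)=a\,\frac{\langle\Psi(u^0),\Psi(u)\rangle}{\|\Psi(u^0)\|^2}+\tau u_2H(u)$$
has norm less than $W$, with $f(u^0)=a$ and $\partial_2f(u^0)\ne0$. Apply Lemma 6 to two points $(t,\pm t')$ with $t'$ small and $\mu=(1/2,1/2)$. Since $H(u^0)\neq0$, the inverse function theorem shows that $\ell'$ is analytic at $a$.

*Continuation to $D_q$.* Let $S$ be the set of $\zeta\in\mathbb C$ such that the germ of $\ell'$ at $0$ continues analytically along $[0,\zeta]$. This set, the Mittag-Leffler star, is open and star-shaped and carries a single-valued continuation $\phi$. It contains the interior of $I$, where $\phi=\ell'$. It suffices to show that $D_q\subset S$ for all $q\in(1,p)$.

Suppose instead that $\zeta=f(z)\notin S$, where $z\in\Omega_q^2$ and $f$ has norm at most $W$. Then $f$ is not constant. Indeed, a constant value outside $S$ would be $\pm W\kappa$, and equality in Cauchy–Schwarz would make $\Psi$ constant on $\mathbb B$.

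Write $z=\sum_k\nu_ka_k$ as in the definition of $\Omega_q^2$. For $\lambda<1$ close to $1$, replace each pair $(a_k,\nu_k)$ by $(\lambda a_k,\nu_k/\lambda)$, and add the origin with weight $1-1/\lambda$. Add further points with weight zero so that the $a_k$ affinely span $\mathbb R^2$. The points now lie in the open disc, and the new weights $\nu^*$ satisfy $\|\nu^*\|_1<\sqrt p$. So we can choose $\mu$ with $\nu^*\in\mathcal V$.

The function $\psi=f\circ u$ is nonconstant on $\mathcal V$. Choose $\nu'$ in the relative interior of $E$ with $\psi(\nu')\ne\zeta$ and $H(u(\nu'))\ne0$. Let $\mathcal L$ be the intersection of $\mathcal V$ with the complex line through $\nu'$ and $\nu^*$. The zeros of $H\circ u$ and of the derivative of $\psi|_{\mathcal L}$ form a discrete subset $Z$ of the convex domain $\mathcal L$.

By the open mapping theorem, $\psi|_{\mathcal L}$ takes every value $\varrho\zeta$ with $\varrho>1$ close to $1$. Since $\zeta\neq0$ and $Z$ is countable, it takes one of them at a point $\nu''\notin Z$. Replace $f$ by $f/\varrho$. Now $f$ has norm less than $W$, while $\psi(\nu')\in S$ and $\psi(\nu'')\notin S$.

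Join $\nu'$ to $\nu''$ by a path $\nu(t)$ in $\mathcal L$ that avoids $Z$ for $t>0$. Let $t_0>0$ be the first time at which $\psi(\nu(t))\notin S$. Let $\tau_0\in(0,1]$ be least such that $\zeta_0=\tau_0\psi(\nu(t_0))\notin S$.

Lemma 6, applied to $\tau_0f$, gives a holomorphic function $\Phi$ on $\mathcal V$. By the identity theorem, $\Phi=(H\circ u)\,\phi(\tau_0\psi)$ near $\nu(t)$ for all $t<t_0$. Since $\nu(t_0)\notin Z$, we can divide by $H\circ u$ and invert $\tau_0\psi|_{\mathcal L}$ near $\nu(t_0)$. This produces a holomorphic function $\tilde\phi$ on a disc $\Delta$ about $\zeta_0$. It agrees with $\phi$ near $\tau_0\psi(\nu(t))$ for $t$ slightly below $t_0$.

Consider the points $\tau\psi(\nu(t))$, where $(\tau,t)$ ranges over a small rectangle with upper right corner $(\tau_0,t_0)$, that corner excluded. They form a connected subset of $S\cap\Delta$. So $\tilde\phi=\phi$ near all of them, and in particular along the end of the segment $[0,\zeta_0)$. Thus $\phi$ continues along $[0,\zeta_0]$, contradicting $\zeta_0\notin S$. ∎

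## 6 Future Work

We have not determined the regret at $p=p^*$, or its exact exponent for $p>p^*$. The efficient algorithm of Theorem 2 does not attain the exact threshold, and it would be useful to have one that does, with explicit constants. Theorem 3 uses monotonicity to make an arbitrary prediction optimal, so the exact threshold for other losses remains open.

## A Proof of Examples 1 and 2, and of Inequality (3)

Let $d=1$ and $B=1$. Every point of $[-1,1]$ is a convex combination of $\pm1$, so only these two points are needed in the definition of $\Omega_p^1$. Their weights must be $(1\pm z)/2$. Hence
$$\Omega_p^1=\{z:|1+z|+|1-z|\le2\sqrt p\},$$
the ellipse with foci $\pm1$ and minor semi-axis $\sqrt{p-1}$. Projecting onto the direction of $w$ and rescaling gives Example 1. Projecting onto the direction of $\operatorname{Im}z$ shows that the maximum of $\|\operatorname{Im}z\|^2$ over $\Omega_p^d$ is $(p-1)B$.

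For the Gaussian kernel, write $\Psi(z)=\psi_1+i\psi_2$ with $\psi_1,\psi_2$ real. Direct calculation gives
$$\langle\Psi(z),\Psi(z)\rangle=1,\qquad\|\Psi(z)\|^2=e^{4\|\operatorname{Im}z\|^2/\sigma^2}.$$
Thus $\psi_1\perp\psi_2$ and $\|\psi_1\|^2-\|\psi_2\|^2=1$. As $w$ varies, $f_w(z)$ fills the ellipse with foci $\pm W$ and minor semi-axis $W\|\psi_2\|$. These ellipses are nested, and the largest is the one in Example 2.

For (3) with the Gaussian kernel, let $t=\|h\|/\sigma\le1/4$. Then
$$\|\Psi(x+h)-\Psi(x)\|^2=e^{4\|\operatorname{Im}h\|^2/\sigma^2}+1-2\operatorname{Re}e^{-\langle h,h\rangle/\sigma^2}\le(e^{4t^2}-1)+2(e^{t^2}-1)\le16t^2 .$$
For dot-product kernels, the same quantity is at most $\|h\|^2\sum_nn^2\beta_n(\sqrt B+\|h\|)^{2n-2}$. The series converges for small $\|h\|$, so a dimension-free $\Lambda$ exists. For degree $q$ and $\|h\|\le\sqrt B/(2q)$, the bound is at most $4q^2\kappa^2\|h\|^2/B$. ∎

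## B Proof of Theorem 4

Rescale so that $\sigma=1$. The predictor $h_\theta(x)=\langle\theta,x\rangle e^{-\|x\|^2}$ has norm $\|\theta\|/\sqrt2$. We prove the lower bounds $cW\sqrt T$ and $cW^2\sqrt{vT/m}$ separately.

For the first, present $x_t=e_t$ without noise and with independent uniform labels. The learner's expected loss is at least $\ell(0)$ per round. The comparator with $\theta=WT^{-1/2}\sum_ty_te_t$ has margin $W/(e\sqrt T)$ in every round. For $T\ge W^2$, the regret is therefore at least $cW\sqrt T$.

For the second, put $d=\lceil2\sqrt{mT/v}\rceil$ and $\eta=d^{-1/2}$, and take $T$ large enough that $\eta\le1/W$. Work in $\mathbb R^{d+1}$ with basis $e_0,\dots,e_d$, and draw hidden signs $\omega\in\{\pm1\}^d$ uniformly. In each round draw $i\in\{1,\dots,d\}$ and $j\in\{\pm1\}$ uniformly, and present
$$x=(j/W+\eta\omega_i)e_0+e_i .$$
Draw the label with log-odds $ja$, where $a=e^{-1-1/W^2}\in(0.3,0.4)$. The optimal prediction is then $ja$. The oracle adds independent $N(0,v)$ noise along $e_0$, which is allowed since $\|x\|^2\le2$.

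*The comparator.* The vector $\theta=W(e_0-\eta\sum_i\omega_ie_i)$ has norm $\sqrt2W$, and $|h_\theta(x)-ja|\le\eta$. Since $\ell''\le1/4$, its expected loss exceeds the optimum by at most $\eta^2/8$.

*The learner.* Let $f$ have norm at most $W$. Fix $i$ and put $\varphi(t)=f(te_0+e_i)$. The second directional derivative of $\Psi$ has norm $\sqrt{12}$, so $|\varphi''|\le4W$. We claim that
$$|\varphi(j/W+\eta\omega_i)-ja|\ge W\eta/20$$
for at least one of the four pairs $(j,\omega_i)$.

Suppose not. By the mean value theorem, $\varphi'\le W/20$ somewhere in $[1/W-\eta,1/W+\eta]$. Likewise $\varphi'\ge W(a-1/20)\ge W/4$ somewhere in $[-1/W+\eta,1/W+\eta]$. These two points are at most $2/W$ apart, so the slopes differ by at most $8$. This is impossible for $W>40$.

The conditional logistic risk is convex, and strongly convex on $[-1,1]$. So the excess losses of $f$ on index $i$, under $\omega_i=1$ and $\omega_i=-1$, sum to at least $c_1W^2\eta^2$ for an absolute constant $c_1>0$.

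*Information.* Include the indices $i,j$ in the transcript. Flipping $\omega_i$ changes only the law of copies requested in rounds with index $i$, and each such copy contributes relative entropy $2\eta^2/v$. Averaged over $i$, the relative entropy between the two transcripts is at most $2\eta^2mT/(vd)\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$.

Averaging over $\omega$, the learner's excess loss is thus at least $c_1W^2\eta^2/4$ in each round. For $W\ge W_0$, its regret is at least
$$T\eta^2\bigl(c_1W^2/4-1/8\bigr)\ge c\,W^2\sqrt{vT/m}.\qquad∎$$
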